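# Proximal Error Checking with Early Exits: A Sharp Logarithmic Depth Law for Nonconvex Deep Unrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for unrolled networks often rest on an error test. A network proposes a point, a proximal step corrects it, and the remaining error must be small relative to the step taken. The proximal alternating direction network (PADNet) appends residual units until this test is passed. We ask how many attempts are needed to pass it on *every* input, when each attempt may use an arbitrary continuous map. For deconvolution of $n$-pixel images with an $\ell_p$ prior, $0\le p<1$, the answer has a sharp transition at an explicit tolerance $\kappa$. Under a step condition, a bounded number of attempts suffices at tolerances $C\ge\kappa$, and $\Theta(\log n)$ attempts are necessary and sufficient at tolerances $C<\kappa$. We also give an exact criterion for one attempt to suffice. It fails for every normalized invertible blur in the parameter range of PADNet. The lower bounds are topological, so neither wider units nor more training data can remove them.

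## 1 Introduction

Deep unrolling turns the iterations of an optimization method into the stages of a network. A standard test problem is sparse deconvolution,

$$\min_x\ f(x;y)+r(x),\qquad f(x;y)=\tfrac12\|Ax-y\|^2,\qquad r(x)=\lambda\|x\|_p^p, \tag{1}$$

where $A$ is a blur and $y$ is the observation. Liu et al. (2018) introduced PADNet and applied it to (1) with $p=0$, $0.8$ and $1$. Their critical-point convergence theorem assumes that every stage passes a relative error test. Their design loop adds units to a stage until the test is passed or a budget $t_{\max}$ is exhausted.

Later schemes fall back on a classical step when a learned one is rejected (Liu et al. 2020; Heaton et al. 2023). Others dispense with a test by letting the network define the prior (Fang, Buchanan, and Sulam 2024; Pritchard and Parhi 2026). These approaches leave open a question about the original loop: *for a prescribed prior, how large must $t_{\max}$ be for the test to be passed on every input?*

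The proximal map of $r$ is discontinuous when $p<1$, but this does not settle the question. PADNet applies that map exactly, after the network, and its test asks only for approximate stationarity. We know of no earlier bound on the number of attempts that such a test requires. Our answer has three parts.

**Exact Criterion for One Exit:** For invertible blurs and a proximal weight above $p/2$, one continuous network suffices exactly when the tolerance is at least a discrete norm of an explicit matrix. For normalized blurs, PADNet's tolerance is always too small.

**Logarithmic Lower Bound:** Below a second threshold $\kappa$, any network needs $\Omega(\log n)$ attempts. The hard inputs are blurred images of isolated positive spikes, and the failure occurs in the first stage from the zero initialization.

**Matching Constructions:** Under a step condition, $O(\log n)$ attempts suffice at every positive tolerance, and $O(1)$ suffice at and above $\kappa$.

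Counting the continuous rules needed to solve a problem goes back to Schwarz (1966) and Smale (1987). Fixed-point arguments on a cube give related bounds on list sizes in learning theory (Chase, Moran, and Yehudayoff 2023). Our constructions borrow staggered thresholds from dimension theory (Ostrand 1965) and the ball-growing argument from distributed computing (Awerbuch 1985). The logarithm and the threshold $\kappa$ come from a feature of this particular test: a proposal can enlarge its own error allowance by moving further.

## 2 Error-Checked Propagation with Early Exits

**Deconvolution Model:** Fix a nonzero finitely supported kernel $k$ on $\mathbb Z^d$. Its autocorrelation $a(j)=\sum_i k(i)k(i+j)$ is supported in $\|j\|_\infty\le R$ for some integer $R\ge1$. Let $A$ be convolution with $k$ on a periodic grid with $n$ pixels and equal sides of length at least $4R+1$. Distances between pixels are periodic $\ell_\infty$ distances, and $\|\cdot\|$ is the Euclidean norm.

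Throughout, $\lambda>0$ and $0\le p<1$. The proximal weight $\mu$ and the tolerance $C$ satisfy $0<C<\mu$, which covers PADNet's range $C<\mu/2$. Put

$$B=A^{\top}A+\mu I,\qquad M=I-B.$$

**Thresholding:** Let $\varphi(t)=\lambda|t|^p$, with $\varphi(0)=0$, and define

$$\beta=(2\lambda(1-p))^{1/(2-p)},\qquad h(t)=t+\varphi'(t)\ \ (|t|\ge\beta),\qquad \tau=h(\beta).$$

Then $1-p/2\le h'\le1$. The function $\varphi(t)+\frac12(t-w)^2$ has the unique minimizer $0$ if $|w|<\tau$, and the unique minimizer $h^{-1}(w)$ if $|w|>\tau$. At $|w|=\tau$ its minimizers are $0$ and $\beta\operatorname{sign}w$ (Zuo et al. 2013).

Let $P$ be this thresholding map, applied pixelwise, with ties sent to $0$. Every corrected iterate lies in $X=P(\mathbb R^n)$. The sign pattern is locally constant on $X$.

**Error Test:** An *input* is a state $x\in X$ together with an observation $y\in\mathbb R^n$. Write $b=A^\top y+\mu x$. For a network output $v$, the correction and the implementable error of Liu et al. (2018) are

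$$w=v-\nabla f(v)-\mu(v-x)=Mv+b,\qquad x^+=P(w),$$

$$e=M(v-x^+)=w-b-Mx^+. \tag{2}$$

We say that $v$, or $w$, *passes* if

$$\|e\|\le C\|x^+-x\|. \tag{3}$$

**Early Exits:** PADNet freezes the depth of a stage after its design. We allow more, and repeat the test after each unit on each new input.

> **Algorithm 1: One Stage with $N$ Exits**
>
> **Require:** an input $(x,y)$ and proposal maps $v_1,\dots,v_N$.
> 1. For $t=1,\dots,N$, compute $x^+$ and $e$ from $v_t(x,y)$, and return $x^+$ if (3) holds.
> 2. If no proposal passes, report failure.

A frozen depth corresponds to $N=1$, and the full inner loop to $N=t_{\max}+1$. With fixed weights, convolutions, ReLUs, radial basis functions and batch normalization are continuous. So PADNet's first-stage proposals are continuous in $y$ whenever its initial values are.

## 3 Depth Requirements of the Error Test

### 3.1 Exit Number Analysis

**Definition 1.** The *exit number* $N(n)$ is the least number of continuous maps $v_t:X\times\mathbb R^n\to\mathbb R^n$ for which Algorithm 1 never fails. It is $\infty$ if no finite family works. The two *critical tolerances* are

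$$\kappa=\Big((1-\mu-\|k\|^2)^2+\sum_{j\ne0}a(j)^2\Big)^{1/2},\qquad \chi_n=\max_{z\in\{-1,0,1\}^n\setminus\{0\}}\frac{\|Mz\|}{\|z\|}.$$

Every column of $M$ has norm $\kappa$, so $\kappa\le\chi_n$. Constants below may depend on $k,d,p,\lambda,\mu,C$, but never on $n$ or on the input. The proofs are in the supplemental material.

**Theorem 1 (Exact Criterion for One Exit).** *If $A$ is invertible and $N(n)=1$, then $C\ge\chi_n$. Conversely, if $\mu>p/2$ and $C\ge\chi_n$, then $N(n)=1$.*

**Remark 1.** If $\sum_ik(i)=1$, then $M\mathbf 1=-\mu\mathbf 1$, so $\chi_n\ge\mu>C$. Thus no stage of frozen depth passes on all inputs for a normalized invertible blur. For a convex prior, in contrast, the exact solution of the proximal subproblem is a continuous proposal with $e=0$.

**Theorem 2 (Logarithmic Lower Bound).** *Let $C<\kappa$. There are constants $c,c'>0$ such that the following holds for all large $n$. Given at most $c\log n$ continuous proposals, there is an image $x^\natural\in[0,c']^n$ such that all of them fail at $x=0$ for every $y$ in a neighborhood of $Ax^\natural$. The nonzero pixels of $x^\natural$ are more than $4R$ apart. The conclusion holds however thresholding ties are broken.*

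For the upper bounds we restrict the proximal weight.

**Condition 1 (Step Condition).** *We have $p/2<\mu<1-\|k\|^2$, and $M$ is invertible.*

The first inequality makes the proximal subproblem strongly convex on each component of $X$. The second makes a unit step in one pixel a descent step. Invertibility excludes only countably many $\mu$ over all grid sizes. We do not require $M$ to be positive definite.

**Theorem 3 (Sharp Transition).** *Under Condition 1,*

$$N(n)=\begin{cases}\Theta(\log n),& C<\kappa,\\ O(1),& C\ge\kappa.\end{cases}$$

*On any compact set of inputs on which $x\ne P(x-\nabla f(x;y))$, the same upper bounds are attained by finite ReLU networks.*

**Remark 2.** At the state $x=0$, a proposal that activates no pixel has no error allowance. The first pixel to be activated jumps by $\beta$. This creates an error $\kappa\beta$ and earns an allowance $C\beta$. When $C<\kappa$, the deficit must be covered by activity elsewhere in the image. The proof of Theorem 2 uses this to defeat each proposal while keeping a constant fraction of the remaining pixels for use against the others.

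### 3.2 Discussions

The lower bounds use only continuity. In the regime of Theorem 2, a network with fixed $t_{\max}$, started at $x=0$, fails the test on an open set of observations once the image is large enough. Checking the test on training images therefore cannot establish it for all images.

These are worst-case statements. The open set may have small probability, and a failed test does not imply divergence. The upper bounds count exits only: their units have access to $x$ and $y$, and we do not bound the size of a unit.

## 4 An Example in Non-blind Deconvolution

Take the $3\times3$ box blur, $\mu=4/5$ and $p\in\{0,0.8\}$. Then $\|k\|^2=1/9$ and $\sum_ja(j)^2=(19/81)^2$, so

$$\kappa=\frac{\sqrt{8296}}{405}\approx0.225.$$

The matrix $81A^\top A$ has integer entries, so $81/5$ is not an eigenvalue. Hence Condition 1 holds on every grid. The blur is invertible when the side length is not divisible by $3$. On such grids, PADNet's range $0<C<0.4$ divides as follows.

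| Prior | Tolerance | Exits needed |
|---|---|---|
| $\ell_1$ | any | $1$ |
| $\ell_0$ or $\ell_{0.8}$ | $\kappa\le C<0.4$ | at least $2$, bounded in $n$ |
| $\ell_0$ or $\ell_{0.8}$ | $0<C<\kappa$ | $\Theta(\log n)$ |

For a general kernel, $\mu\le\frac23(1-\|k\|^2)$ implies $\kappa\ge\mu/2$. Theorem 2 then applies at every tolerance that PADNet allows.

## 5 Conclusions

We determined the order of the number of continuous attempts needed to pass PADNet's error test in nonconvex sparse deconvolution. Under the step condition, a budget independent of the image size exists exactly when $C\ge\kappa$. Otherwise the optimal budget is logarithmic, whatever the capacity of the individual units.

## 6 Supplemental Material

### 6.1 Preliminaries

The letter $K$ denotes constants that may change from line to line. We write $\operatorname{clip}$ for projection onto $[0,1]$. We use the following classical facts.

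- A continuous self-map of a cube has a fixed point (Brouwer).
- A self-map of a sphere that is homotopic to the identity is onto.
- A continuous injection $\mathbb R^n\to\mathbb R^n$ has open range.
- ReLU networks approximate continuous maps uniformly on compact sets (Leshno et al. 1993).

The next lemma is the source of the logarithm.

**Lemma 1.** *Fix $K\ge0$. Let $H^1,\dots,H^N:[0,1]^g\to[0,1]^g$ be continuous, with $H^t_j(z)=1$ whenever $z_j=1$. Suppose that for every $z$, some $t$ satisfies*

$$\sum_jH^t_j(z)\le K\,\#\{j: z_j>0,\ H^t_j(z)=1\}. \tag{4}$$

*Then $g+1\le(2K+4)^N$.*

*Proof.* Define the continuous functions

$$\alpha^t_j=\operatorname{clip}\Big(Kj+1-\sum_{i>j}H^t_i\Big),\qquad G_j=\max_t\alpha_j^tH_j^t.$$

Let $z$ be a fixed point of the map with coordinates $\operatorname{clip}(z_j+\frac12-G_j(z))$. At this point,

$$z_j>0\ \Rightarrow\ G_j\le\tfrac12,\qquad z_j<1\ \Rightarrow\ G_j\ge\tfrac12.$$

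Let $t_*$ satisfy (4) at $z$. We claim that $\alpha_j^{t_*}=1$ for all $j$. Otherwise take the largest $j$ with $\alpha_j^{t_*}<1$. The left side of (4) then exceeds $Kj$. For $i>j$ with $z_i>0$, we have $H_i^{t_*}\le G_i\le\frac12$. So the right side of (4) is at most $Kj$, a contradiction.

If some $z_j$ were $1$, the claim would give $G_j=1$, which is impossible. Hence $G_j\ge\frac12$ for all $j$. Assign each index $j$ to a $t$ with $\alpha^t_jH^t_j\ge\frac12$.

If $j$ is the smallest index assigned to $t$, then $\alpha^t_j>0$ gives $\sum_{i>j}H^t_i<Kj+1$. So $t$ receives at most $1+2(Kj+1)\le(2K+3)j$ indices.

Order the nonempty classes by their smallest indices. Let $g_l$ be the total size of the first $l$ classes, with $g_0=0$. The next class starts at an index at most $g_l+1$. Thus $g_{l+1}+1\le(2K+4)(g_l+1)$, and there are at most $N$ classes. ∎

### 6.2 Proof of Theorem 1

**Necessity.** Fix $x=0$. Since $A$ is invertible, a proposal that always passes defines a continuous map $b\mapsto w(b)$ on $\mathbb R^n$. From $w_ix_i^+\ge(x_i^+)^2$ and (2),

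$$\langle e+b,x^+\rangle\ge\langle Bx^+,x^+\rangle\ge\mu\|x^+\|^2.$$

At $b=0$, this and (3) force $x^+=0$, hence $e=0$ and $w(0)=0$.

Let $Q=[-\tau,\tau]^n$. Whenever $w(b)\in Q$, we have $x^+=0$, so (3) gives $w(b)=b$. The set $\{b\in\operatorname{int}Q:w(b)=b\}$ is therefore nonempty, open and relatively closed. It follows that $w$ is the identity on $Q$. Also $w(b)\notin Q$ when $b\notin Q$.

For $\theta\ge1$, consider the self-map of $\partial Q$ given by

$$u\mapsto \tau\,w(\theta u)/\|w(\theta u)\|_\infty.$$

It varies continuously with $\theta$ and is the identity at $\theta=1$, so it is onto.

Fix a nonzero $z\in\{-1,0,1\}^n$. For each $\theta>1$ there is thus $b_\theta\in\theta\,\partial Q$ with $w(b_\theta)=\theta'\tau z$ for some $\theta'>1$. As $\theta\downarrow1$, uniform continuity gives $w(b_\theta)-b_\theta\to0$ and $\theta'\to1$. Hence $x^+\to\beta z$ and $e\to-\beta Mz$. Passing to the limit in (3) gives $\|Mz\|\le C\|z\|$.

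**Sufficiency.** For $\sigma\in\{-1,0,1\}$, define

$$\widetilde P_\sigma(w)=P(w)-\beta\operatorname{sign}P(w)+\sigma\beta\operatorname{clip}\frac{\tau+\sigma w}{2\tau}.$$

This scalar map is continuous and nondecreasing, with slope at most $(1-p/2)^{-1}$. It differs from $P$ by at most $\beta$, and equals $P$ wherever $\operatorname{sign}P(w)=\sigma$.

Apply it pixelwise with $\sigma_i=\operatorname{sign}x_i$, and set $\Phi(w)=w-M\widetilde P(w)$. For increments $\Delta w$, $\Delta v$ and $\Delta\Phi$ of $w$, $\widetilde P(w)$ and $\Phi(w)$,

$$\langle\Delta\Phi,\Delta v\rangle=\langle\Delta w,\Delta v\rangle-\|\Delta v\|^2+\langle B\Delta v,\Delta v\rangle\ge(\mu-p/2)\|\Delta v\|^2.$$

Hence $\|\Delta w\|\le\|\Delta\Phi\|+\|M\|\|\Delta v\|\le K\|\Delta\Phi\|$. So $\Phi$ is injective with closed range. Its range is also open, so it is a homeomorphism of $\mathbb R^n$.

Propose $v=\widetilde P(\Phi^{-1}(b))$. This is continuous in the input, and $Mv+b=\Phi^{-1}(b)$. Let $F$ be the set of pixels where $x^+$ and $x$ have different signs. The vector $v-x^+$ is supported on $F$ and has entries in $[-\beta,\beta]$. It is therefore a convex combination of vectors with entries $\pm\beta$ on $F$ and $0$ elsewhere. Thus

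$$\|e\|=\|M(v-x^+)\|\le\chi_n\beta\sqrt{|F|}\le C\|x^+-x\|.\qquad∎$$

### 6.3 Proof of Theorem 2

**The inputs.** Choose $g\ge n/(8R+2)^d$ disjoint cubes $Q_1,\dots,Q_g$ of radius $2R$, with centers $c_j$. The *core* of $Q_j$ is the concentric cube of radius $R$.

A nonzero finitely supported kernel is not a multiple of any nontrivial translate of itself. So Cauchy–Schwarz gives $\vartheta:=\max_{i\ne0}|a(i)|/a(0)<1$. Fix $\delta>0$ with

$$\vartheta(\tau+2\delta)+\delta<\tau,\qquad \delta(2R+1)^{d/2}\le\beta(\kappa-C)/2.$$

For $z\in[0,1]^g$, let $x^\natural$ equal $(\tau+2\delta)z_j/a(0)$ at $c_j$ and vanish elsewhere. Take $x=0$ and $y=Ax^\natural$. Then $b$ is supported on the cores with $z_j>0$. We have $b_{c_j}=(\tau+2\delta)z_j$, and $|b_i|\le\vartheta(\tau+2\delta)$ at all other pixels.

**A constraint on passing proposals.** Suppose that $w$ passes, with any choice of ties. Call $Q_j$ *quiet* if

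$$D_j:=\max_{i\in Q_j}|w_i-b_i|\le\delta.$$

Let $m$ be the number of cubes that are not quiet and have $z_j>0$. Let $U$ be the complement of the union of the quiet cubes. Then $\|b_U\|^2\le Km$.

On a quiet cube, $x^+$ vanishes except possibly at the center. So on its core, $Mx^+$ has norm $\kappa|x^+_{c_j}|$. A nonzero entry of $x^+$ has size at least $\beta$. By the choice of $\delta$, the restriction of $e$ to this core has norm at least $C'|x^+_{c_j}|$, where $C'=(\kappa+C)/2>C$.

Write $x^+=\xi'+\xi''$, with $\xi'$ supported on the quiet centers and $\xi''$ on $U$. The test gives

$$C'^2\|\xi'\|^2+\|e_U\|^2\le C^2\|\xi'\|^2+C^2\|\xi''\|^2. \tag{5}$$

Since $M\xi'$ vanishes on $U$ and $w_ix_i^+\ge(x_i^+)^2$,

$$\langle e,\xi''\rangle\ge\mu\|\xi''\|^2-\|b_U\|\|\xi''\|.$$

By (5), $\|e_U\|\le C\|\xi''\|$, so $\|\xi''\|\le\|b_U\|/(\mu-C)$. Also by (5), $\|\xi'\|\le K\|\xi''\|$. Therefore

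$$\|x^+\|^2\le Km,\qquad \|w-b\|^2\le(C+\|M\|)^2\|x^+\|^2\le Km. \tag{6}$$

**Application of Lemma 1.** For each proposal, define

$$H_j(z)=\min\Big\{1,\ \delta^{-2}\max\{D_j,\ (b_{c_j}-\tau-\delta)_+\}^2\Big\}.$$

This is continuous in $z$. It equals $1$ if $z_j=1$ or if $Q_j$ is not quiet.

A quiet cube with $b_{c_j}>\tau+\delta$ has $|x^+_{c_j}|\ge\beta$. Every other cube has $H_j\le D_j^2/\delta^2$. By (6), a passing proposal therefore satisfies

$$\sum_jH_j\le\frac{\|x^+\|^2}{\beta^2}+\frac{\|w-b\|^2}{\delta^2}\le Km\le K\,\#\{j:z_j>0,\ H_j=1\}.$$

For small $c$ and large $n$, the bound $N\le c\log n$ implies $(2K+4)^N<g+1$. Lemma 1 then gives a $z$ at which all $N$ proposals fail for all choices of ties.

The set-valued proximal map is locally bounded and has closed graph. So the set of $y$ at which some proposal passes for some choice of ties is closed. Failure therefore persists in a neighborhood. ∎

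### 6.4 Proof of Theorem 3

The lower bound is Theorem 2. For the upper bounds, it suffices to construct continuous maps $w(x,y)$ and propose $v=M^{-1}(w-b)$. Put $\gamma=M_{ii}=1-\mu-\|k\|^2>0$. The absolute row and column sums of $M$ are bounded independently of $n$.

#### Branches and residuals

Let

$$I_0=\{0\},\quad I_{\pm1}=\pm[\beta,\infty),\qquad W_0=[-\tau,\tau],\quad W_{\pm1}=\pm[\tau,\infty).$$

For a sign $\sigma$ and a real $w$, define $\Pi_\sigma(w)=(\xi,\omega)$ as follows. The number $\omega$ is the point of $W_\sigma$ nearest to $w$. We set $\xi=0$ if $\sigma=0$, and $\xi=h^{-1}(\omega)$ otherwise. These pairs form the graph $\Gamma$ of the scalar set-valued proximal map, and they satisfy $|\xi-\omega|\le\tau$.

Fix an input and write $\sigma_i=\operatorname{sign}x_i$. Define

$$\rho=\min\{\|\omega-Mx-b\|:(x_i,\omega_i)\in\Gamma\text{ for all }i\},$$

$$\Psi(\xi)=\tfrac12\langle B\xi,\xi\rangle-\langle b,\xi\rangle+\sum_i\varphi(\xi_i).$$

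The residual $\rho$ is continuous in the input. It vanishes exactly when $x=P(x-\nabla f(x;y))$, and then the proposal $v=x$ passes. We always include this proposal, so only inputs with $\rho>0$ remain.

**Lemma 2.**

*(i) There is $\epsilon_0>0$ such that $w$ passes whenever $\|e\|\le\epsilon_0(\rho+\|x^+-x\|)$.*

*(ii) If $\xi\in(I_{-1}\cup I_0\cup I_1)^n$ differs in sign from $x$ at $F$ pixels, then*

$$\Psi(x)-\Psi(\xi)\le(\rho+K\sqrt F)\|\xi-x\|-\tfrac12(\mu-\tfrac p2)\|\xi-x\|^2\le K(\rho^2+F).$$

*Proof.* (i) For each $i$ there is $\omega_i$ with $(x_i,\omega_i)\in\Gamma$ and $|\omega_i-w_i|\le K|x_i^+-x_i|$. If both entries are zero, take $\omega_i=w_i$. If they have the same nonzero sign, use $h'\le1$. Otherwise use $|\omega_i-w_i|\le|x_i^+-x_i|+2\tau$ and $|x_i^+-x_i|\ge\beta$.

Since $Mx+b=w-e-M(x^+-x)$, we get $\rho\le\|e\|+K\|x^+-x\|$. This proves (i).

(ii) Let $\omega$ attain $\rho$, and put $\Delta=\xi-x$. Then

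$$\Psi(\xi)-\Psi(x)=\langle\omega-Mx-b,\Delta\rangle+\tfrac12\langle B\Delta,\Delta\rangle+\sum_i\big[\varphi(\xi_i)-\varphi(x_i)-(\omega_i-x_i)\Delta_i\big].$$

If the signs agree, the bracket is at least $-\frac p4\Delta_i^2$. If they differ, it is at least $-K|\Delta_i|$, because $|\Delta_i|=|\xi_i|+|x_i|$ and $\varphi(x_i)\le\lambda\beta^{p-1}|x_i|$. Cauchy–Schwarz gives the first inequality. Maximizing over $\|\Delta\|$ gives the second. ∎

The function $\Psi$ is strongly convex on $\prod_iI_{\sigma_i}$. Its minimizer $\bar x$ on that set is continuous in the input. Put $\bar w=M\bar x+b$. For $\sigma_i\ne0$ we have $\partial_i\Psi(\bar x)=h(\bar x_i)-\bar w_i$. The optimality conditions therefore say that

$$\Pi_{\sigma_i}(\bar w_i)=(\bar x_i,\bar\omega_i)$$

for some $\bar\omega_i$. Define the *violations* $\nu_i=|\bar w_i-\bar\omega_i|$. Lemma 2(ii) with $F=0$ gives $\|\bar x-x\|\le K\rho$, so

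$$\|\nu\|\le\rho+\|M\|\|\bar x-x\|\le K\rho. \tag{7}$$

#### Avoiding ties

Let $\epsilon\in(0,1]$ be the constant fixed in Lemma 3 below, and put $\zeta=\epsilon\min\{1,\tau,\rho^2\}/n$. Then $n\zeta\le\rho^2$ and $\sqrt n\,\zeta\le\epsilon\rho$.

The *interior value* of a pair $(\xi,\omega)\in\Gamma$ is $u=\omega+\zeta\operatorname{sign}\xi$ if $\xi\ne0$, and $u=(1-\zeta/\tau)\omega$ if $\xi=0$. When $\zeta>0$ and $|w-u|\le\zeta/2$, we have

$$\operatorname{sign}P(w)=\operatorname{sign}\xi,\qquad |w-\omega|\le\tfrac32\zeta,\qquad |P(w)-\xi|\le3\zeta. \tag{8}$$

Call a vector *safe* if every vector within $\ell_\infty$ distance $\zeta/2$ of it passes. We will construct continuous families that contain a safe vector whenever $\rho>0$. On a compact set where $\rho>0$, the margin $\zeta$ is bounded below. Uniform approximation then gives the assertion about ReLU networks.

#### Biased coordinate sweeps

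Color the pixels greedily with $q=(4R+1)^d$ colors, so that pixels of the same color are more than $2R$ apart.

For a bias $s\in(-\tau,\tau)$, put $\tau_i(s)=\tau-s$ if $\sigma_i=0$, and $\tau_i(s)=\tau+s$ otherwise. An *update* of pixel $i$ in a vector $\xi$ has three steps.

1. Read the field $w_i=(M\xi+b)_i$.
2. Choose $\sigma'=\operatorname{sign}w_i$ if $|w_i|>\tau_i(s)$, and $\sigma'=0$ otherwise.
3. Store $(\xi_i,\omega_i)=\Pi_{\sigma'}(w_i)$.

Every update satisfies $|\omega_i-w_i|\le|s|$. A *sweep* updates the color classes in order. Starting from $\xi^0=\bar x$, let $(\xi^t,\omega^t)$ be the result of $t$ sweeps, and let $u^t(s)$ be its vector of interior values.

Let $S(s)$ be the set of pixels that would choose $\sigma'\ne\sigma_i$ on reading $\bar w_i$. This set increases with $s$. For $0\le\eta<\tau$,

$$\nu_i\ge\eta\ \text{ on }S(-\eta),\qquad \nu_i\le\eta\ \text{ off }S(-\eta). \tag{9}$$

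**Lemma 3.** *There are constants $\epsilon\in(0,1]$ and $\eta\in(0,\tau)$ with the following property. Let $\Lambda\ge1$ and $-\eta\le s_-<s_+\le\eta$. There is a family of continuous maps, of size bounded in terms of $\Lambda$ and the fixed parameters, that contains a safe vector at every input with $\rho>0$ and*

$$|S(s_+)|\le\Lambda\big(|S(s_-)|+\rho^2\big),\qquad \sum_{i\notin S(s_-)}\nu_i^2\le\epsilon^2\rho^2. \tag{10}$$

*Proof.* We choose a small $\epsilon$, then a number of sweeps $T$, then $\eta<\tau$ with $T^{d+1}\eta^2\le\epsilon^2$, and finally an integer $L$. Constants $K$ are independent of these choices and of $\Lambda$. Constants $K_T$ may depend on $T$.

*Step 1: for every bias, some sweep is nearly stationary.* Fix $s\in[s_-,s_+]$. Let $Z(s)$ be the set of pixels within distance $qRT$ of $S(s)$, so that $|Z(s)|\le KT^d|S(s)|$. Changes spread by at most $R$ per color class. Hence, throughout the $T$ sweeps, each pixel outside $Z(s)$ reads $\bar w_i$ and stores $(\bar x_i,\bar\omega_i)$. Put

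$$E_t=\rho^2+\sum_{j=1}^t\|\xi^j-\xi^{j-1}\|^2.$$

Every pixel of $S(s)$ is within distance $qR$ of a sign change in the first sweep. Indeed, it changes sign unless a pixel of an earlier color within distance $R$ has moved. That pixel either changed sign or itself read an altered field. Tracing back takes at most $q$ steps. Each sign change contributes at least $\beta^2$ to $E_1$, so

$$\rho^2+|S(s)|\le KE_1,\qquad |Z(s)|\le KT^dE_1. \tag{11}$$

The new value in an update minimizes $\varphi(\cdot)+\frac12(\cdot-\omega_i)^2$, and $B_{ii}=1-\gamma$. So an update that moves a pixel by $\Delta$ changes $\Psi$ by at most

$$(\omega_i-w_i)\Delta-\tfrac\gamma2\Delta^2\le-\tfrac\gamma4\Delta^2+\eta^2/\gamma.$$

Sum this over the updates in $Z(s)$. Using $\Psi(\bar x)\le\Psi(x)$ and Lemma 2(ii), we get

$$E_t\le K(\rho^2+F_t)+KT\eta^2|Z(s)|,$$

where $F_t$ counts the sign differences between $\xi^t$ and $x$. By (11), the last term is at most $K\epsilon^2E_t$, and it can be absorbed for small $\epsilon$. Since $F_t\le\|\xi^t-x\|^2/\beta^2$ and $F_T\le|Z(s)|$, we obtain

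$$\sqrt{E_t}\le K(\rho+\|\xi^t-x\|),\qquad E_T\le K_0T^dE_1, \tag{12}$$

with $K_0$ independent of $\epsilon$, $T$ and $\eta$.

Choose $T\ge2$ with $(1+\epsilon^2)^{T-1}>K_0T^d$. Some $t\in\{2,\dots,T\}$ then has $E_t\le(1+\epsilon^2)E_{t-1}$, and hence $\|\xi^t-\xi^{t-1}\|\le\epsilon\sqrt{E_t}$.

The field read at pixel $i$ in sweep $t$ differs from $(M\xi^t+b)_i$ by at most $\sum_j|M_{ij}||\xi_j^t-\xi_j^{t-1}|$. It differs from $\omega_i^t$ by at most $\eta$ on $Z(s)$, and by $\nu_i$ elsewhere. By (10) and (11),

$$\|\omega^t-M\xi^t-b\|\le K\|\xi^t-\xi^{t-1}\|+\eta\sqrt{|Z(s)|}+\epsilon\rho\le K\epsilon\sqrt{E_t}. \tag{13}$$

*Step 2: averaging over the bias gives continuous maps.* Divide $[s_-,s_+]$ into $L$ equal intervals. For each interval $J$ and each $1\le t\le T$, define

$$w^{t,J}=\frac1{|J|}\int_Ju^t(s)\,ds.$$

These $TL$ maps form our family.

At a fixed input, a field depends on $s$ only through earlier sign decisions, so it has finitely many possible values. For all but finitely many $s$, no field equals $\pm\tau_i(s)$. For such $s$, the decisions are locally constant in the input, so $u^t(s)$ is continuous at that input. The vectors $u^t(s)$ are locally bounded uniformly in $s$. Dominated convergence shows that $w^{t,J}$ is continuous everywhere.

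*Step 3: on some interval, averaging changes few pixels.* The history of one pixel depends on at most $D=T(2qRT+1)^d$ sign decisions, counting all the decisions on which those depend. The biases that produce a given list of these decisions form an interval. So the history, as a function of $s$, has at most $3^D$ breakpoints. Outside $Z(s_+)$ it is constant.

Call a pixel *unsettled* on $J$ if its history is not constant on the interior of $J$. Some $J$ has at most $3^D|Z(s_+)|/L$ unsettled pixels. Take $s$ in the interior of this $J$, and take $t$ from Step 1. By (10) and (11), the number of unsettled pixels is at most $K_T\Lambda E_1/L$.

Let $\|w-w^{t,J}\|_\infty\le\zeta/2$ and $x^+=P(w)$. At a settled pixel, $w_i^{t,J}=u_i^t(s)$, so (8) applies.

For unsettled pixels, note that each update produces values $\xi_i,\omega_i,u_i$ within $2\tau$ of the field it reads. Induction over the $qT$ color steps shows that runs with any two biases differ by at most $K_T$ at each pixel. Since $|P(w_i)-w_i|\le\tau$, it follows that $|w_i-\omega_i^t|+|x_i^+-\xi_i^t|\le K_T$.

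Taking $L$ large in terms of $T$, $\Lambda$ and $\epsilon$, we obtain

$$\|w-\omega^t\|+\|x^+-\xi^t\|\le K\sqrt n\,\zeta+K_T\sqrt{\Lambda E_1/L}\le K\epsilon\sqrt{E_t}.$$

With (13), this gives $\|e\|\le K\epsilon\sqrt{E_t}$. With (12) and small $\epsilon$, it gives $\sqrt{E_t}\le K(\rho+\|x^+-x\|)$. By Lemma 2(i), $w$ passes if $\epsilon$ is small enough. Hence $w^{t,J}$ is safe. ∎

#### The logarithmic upper bound

Let $l=\lfloor\log_2n\rfloor+2$ and $s_j=j\eta/l$ for $0\le j\le l$. At every input, some $j<l$ satisfies $|S(s_{j+1})|\le2|S(s_j)|$. Otherwise $|S(s_1)|\ge1$ and $|S(s_l)|\ge2^{l-1}>n$.

By (9), $\nu$ vanishes outside $S(0)\subseteq S(s_j)$. So (10) holds on $[s_j,s_{j+1}]$ with $\Lambda=2$. The union of the $l$ families from Lemma 3 proves that $N(n)=O(\log n)$.

#### The constant upper bound for $C\ge\kappa$

We first try $q$ proposals, each of which can change signs in only one color class. For a constant $\alpha$ to be chosen, put

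$$o_i=\min\{\alpha(\nu_i-\zeta)_+,\ \gamma\beta\}.$$

Fix a color class $V$. Let $\tilde o_i=o_i\operatorname{sign}(\bar w_i-\bar\omega_i)$ on $V$, and $\tilde o_i=0$ elsewhere. Define $w_i^V=\bar w_i+\tilde o_i$ on $V$. Off $V$, let $w_i^V$ be the interior value of $(\bar x_i,\bar\omega_i)$. This map is continuous. Constants $K$ up to (14) are independent of $\alpha$.

Let $\|w-w^V\|_\infty\le\zeta/2$ and $x^+=P(w)$. Put $\Delta_i=x_i^+-\beta\sigma_i$ where $\operatorname{sign}x_i^+\ne\sigma_i$, and $\Delta_i=0$ elsewhere. We record four facts.

- By (8), $\Delta$ is supported on $V$. The columns of $M$ indexed by $V$ have disjoint supports. So $\|M\Delta\|=\kappa\|\Delta\|$, and $(M\Delta)_i=\gamma\Delta_i$ on $V$.
- We have $|\Delta_i|\le|x_i^+-x_i|$ and $|\Delta_i|\le K(1+\nu_i)$.
- If $\tilde o_i\ne0$, then $\nu_i>\zeta$ and the sign changes. In that case $\Delta_i$ has the sign of $\tilde o_i$, and $|\Delta_i|\ge\beta$.
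- We have $\|x^+-\bar x-\Delta\|_\infty\le3\zeta$. Indeed, an unchanged sign implies $|w_i-\bar\omega_i|\le\frac32\zeta$. A changed sign with $\sigma_i\ne0$ implies $\sigma_i\bar w_i\le\tau+\zeta/2$, hence $|\bar x_i-\beta\sigma_i|\le\zeta$.

Thus $e=\tilde o-M\Delta+e'$ with $|e_i'|\le\nu_i+K\zeta$. Since $o_i\le\gamma\beta$,

$$\|\tilde o-M\Delta\|^2=\kappa^2\|\Delta\|^2-\sum_{i\in V}o_i\big(2\gamma|\Delta_i|-o_i\big)\le\kappa^2\|x^+-x\|^2-\gamma\beta\sum_{i\in V}o_i.$$

Also $|\langle e',\tilde o-M\Delta\rangle|\le K(\|e'\|_1+\|e'\|\|\nu\|)$. By (7) and the choice of $\zeta$,

$$\|e\|^2\le\kappa^2\|x^+-x\|^2-\gamma\beta\sum_{i\in V}o_i+K(\|\nu\|_1+\rho^2). \tag{14}$$

Suppose that no $w^V$ is safe. Since $C\ge\kappa$, applying (14) to each color and summing gives

$$\sum_io_i\le K_1(\|\nu\|_1+\rho^2),$$

with $K_1$ independent of $\alpha$. On the other hand, $o_i\ge\alpha\nu_i-\alpha\zeta-\alpha^2\nu_i^2/(\gamma\beta)$. Choose $\alpha=K_1+1$. Then (7) and $n\zeta\le\rho^2$ give

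$$\|\nu\|_1\le K_2\rho^2$$

for a constant $K_2$.

Fix $\eta'\in(0,\eta]$ with $K_2\eta'\le\epsilon^2$. By (9),

$$|S(-\eta'/2)|\le\frac{2K_2}{\eta'}\rho^2,\qquad \sum_{i\notin S(-\eta')}\nu_i^2\le\eta'\|\nu\|_1\le\epsilon^2\rho^2.$$

So (10) holds on the single window $[-\eta',-\eta'/2]$, with the constant $\Lambda=\max\{1,2K_2/\eta'\}$. The family from Lemma 3, the $q$ maps $w^V$ and the proposal $v=x$ together prove that $N(n)=O(1)$. ∎
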